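# Certifying Support Alignment via Fixed Continuous Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial support alignment compares two distributions through the 1D output of a discriminator trained on that pair. We ask what is possible with continuous maps on $[0,1]^d$ that are fixed in advance, which we call critics. A family of critics certifies a notion of alignment if, for all pairs of probability measures, discrete ones included, alignment under every critic implies alignment of the pair. For outputs in $\mathbb R^h$ with $2\le h<d$, we prove that the least number of critics certifying support alignment is $2+(d-h+1)/\lfloor h/2\rfloor$, up to rounding. Relaxed alignment with any positive tolerance requires the same number. It is exactly $d+1$ for $h=2$ and exactly $d$ for $h=3$, whereas $\lceil(2d+1)/h\rceil$ critics suffice for distribution alignment. For scalar outputs and $d\ge2$, no finite family suffices. The best $m>2d$ scalar critics with tolerance $\beta$ miss a symmetric support difference of order $\min\{1,\beta/m\}\,m^{-1/d}$, with constants depending on $d$.

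## 1. Introduction

Many alignment methods compare distributions after mapping them to a low-dimensional space, where optimal transport is cheap. Tong et al. (2021) apply this idea to three goals: equal distributions, a bounded density ratio (Wu et al., 2019), and equal supports. Their Theorem 3.1 states that the optimal log-loss discriminator detects the failure of each goal. Their Proposition B.1 shows that linear projections can miss a difference between supports.

The discriminator has two advantages over a projection: it is nonlinear, and it depends on the pair being compared. For distribution alignment, nonlinearity is enough. By Kolmogorov's superposition theorem, $2d+1$ fixed continuous functions determine every distribution on $[0,1]^d$ through its pushforwards. One might hope for a similar improvement for the other two goals.

In this paper we determine how far such an improvement can go. The table gives the number of fixed critics with outputs in $\mathbb R^h$, where $h<d$.

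| Output dimension $h$ | Sufficient for distribution alignment | Least number for relaxed or support alignment |
|---|---|---|
| $1$ | $2d+1$ | $\infty$ |
| $2$ | $d+1$ | $d+1$ |
| $3$ | $\lceil(2d+1)/3\rceil$ | $d$ |
| $2t\ge4$ | $\lceil(2d+1)/(2t)\rceil$ | $(d+1)/t$, up to rounding |
| $2t+1\ge5$ | $\lceil(2d+1)/(2t+1)\rceil$ | $d/t$, up to rounding |

For these two goals, output coordinates are useful only in pairs. The failure of scalar critics is the first case of a loss that occurs at every odd $h$.

Our main contribution is the lower bound in the last column. Requiring the critics to be jointly injective would give only $d/h$. The matching construction adapts classical embeddings into products of trees. We also find the optimal error rate of scalar critics. Appendix A discusses earlier work.

## 2. Fixed critics and the spectrum of alignment

**Notation.** Let $X=[0,1]^d$ with $d\ge2$ and the Euclidean distance. Distributions are arbitrary Borel probability measures, and $f_\sharp p$ is the pushforward of $p$ by $f$. The symmetric support difference (SSD) of Tong et al. (2021) is
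$$\mathcal D_\triangle(p,q)=\mathbb E_p[\operatorname{dist}(x,\operatorname{supp}q)]+\mathbb E_q[\operatorname{dist}(x,\operatorname{supp}p)].$$

### 2.1. Certifying families

For $0\le\beta<\infty$, call $p$ and $q$ *$\beta$-aligned* if $p\le(1+\beta)q$ and $q\le(1+\beta)p$. Call them *$\infty$-aligned* if their supports agree. These are the conditions under which the relaxed transport cost $\mathcal D_W^{\beta,\beta}$ of Tong et al. (2021) vanishes.

A *critic* is a continuous map $f:X\to\mathbb R^h$. Critics $f_1,\dots,f_m$ *accept* $(p,q)$ at tolerance $\beta$ if $f_{i\sharp}p$ and $f_{i\sharp}q$ are $\beta$-aligned for every $i$. Every $\beta$-aligned pair is accepted. The critics *certify $\beta$-alignment* if they accept no other pair.

### 2.2. Isolation of points

A critic *isolates* $x$ if $f^{-1}(f(x))=\{x\}$. Let $U(f)$ be the set of points it isolates.

**Proposition 2.1.** *Let $0<\beta\le\infty$. Critics $f_1,\dots,f_m$ certify $\beta$-alignment if and only if $U(f_1)\cup\dots\cup U(f_m)=X$. Otherwise they accept a pair of distributions with different supports and at most $m+1$ atoms each.*

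The least size of a certifying family is therefore the same for all $\beta\in(0,\infty]$. We denote it by $M(d,h)$.

*Remark 2.1.1.* A continuous critic that may depend on the pair has no such difficulty. The function $\operatorname{dist}(x,\operatorname{supp}q)-\operatorname{dist}(x,\operatorname{supp}p)$ maps the two supports to the same set only if they are equal.

## 3. Certifying alignment in 1D spaces

Define the smallest SSD that $m$ scalar critics can guarantee:
$$\mathcal E_m(\beta)=\inf_{f_1,\dots,f_m:X\to\mathbb R}\ \sup\{\mathcal D_\triangle(p,q):(p,q)\text{ is accepted at tolerance }\beta\}.$$

**Theorem 3.1.** *For $d\ge2$, $m>2d$ and $0<\beta\le\infty$,*
$$\frac17\min\Big\{1,\frac\beta m\Big\}\,m^{-1/d}\ \le\ \mathcal E_m(\beta)\ \le\ 8\sqrt d\,\min\Big\{1,\frac{\beta d}{m-2d}\Big\}\,m^{-1/d}.$$
*The lower bound holds for every $m\ge1$. In particular, $M(d,1)=\infty$.*

For fixed $d$, the error has order $m^{-1/d}$ when only output supports are compared. It has order $m^{-1-1/d}$ at any fixed finite positive tolerance.

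## 4. Certifying alignment with vector outputs

**Theorem 4.1.** *Let $2\le h<d$ and $t=\lfloor h/2\rfloor$. Then*
$$\Big\lfloor\frac{d-h+1}{t}\Big\rfloor+2\ \le\ M(d,h)\ \le\ \Big\lceil\frac{d-h+1}{t}\Big\rceil+2.$$
*In particular, $M(d,2)=d+1$ for $d\ge3$, and $M(d,3)=d$ for $d\ge4$.*

For the lower bound, we take the critics one at a time and follow the dimension of the points not yet isolated. These points need not form a manifold, so we need a statement about arbitrary compact sets. Below, $\dim$ is cohomological dimension modulo 2 (Appendix B.2).

**Proposition 4.2.** *Let $f:X\to\mathbb R^h$ be a critic with $2\le h<d$. Let $W\subset(0,1)^d$ be compact with $\dim W=n\ge h$. Then $W\setminus U(f)$ contains a compact set of dimension at least $n-\lfloor h/2\rfloor$.*

The reason is clearest when $n>h$. The pairs of distinct points of $W$ with equal outputs then form a set of dimension at least $2n-h$. This set lies in the square of $W\setminus U(f)$, so $W\setminus U(f)$ has dimension at least $n-h/2$. Dimensions are integers, which explains the loss at odd $h$.

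The last critic is handled by a separate obstruction.

**Proposition 4.3.** *Let $f:X\to\mathbb R^h$ be a critic with $2\le h<d$, and let $C\subset U(f)\cap(0,1)^d$ be compact.*

1. *$\dim C\le h-1$.*
2. *If $\dim C=h-1$, there is an open set $N'\subset X$ with $\varnothing\ne N'\cap U(f)\subset C$.*

*Remark 4.3.1 (scope).* Theorem 4.1 leaves two consecutive values possible when $t$ does not divide $d-h+1$. Its lower bound concerns exact certification and does not give an SSD bound that is uniform over critics. The hard pairs are discrete, and we make no claim for classes of distributions with densities. The critics in our upper bounds come from Baire's theorem and are only claimed to be continuous.

## A. Related work

**Alignment through slices.** Tong et al. (2022) state the support theorem for the trained discriminator under explicit density bounds. Kolouri et al. (2019) use families of nonlinear slices to compare distributions, and Diaz Martin et al. (2026) study slices adapted to the pair. Niles-Weed & Shkrob (2026) quantify how well linear slices control the Wasserstein distance. Our question concerns supports and finitely many fixed maps.

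**Superpositions and trees.** The covers in Appendix B.1 are due to Kolmogorov (1957) and Ostrand (1965), and their use with Baire's theorem follows Kahane (1975). Sternfeld (1985) proved that $2d+1$ scalar functions are necessary to represent all continuous functions by superposition, working with pushforwards of signed measures. That theorem does not cover vector outputs. Bowers (1985) and Sternfeld (1993) embed $d$-dimensional compacta in products of $d+1$ dendrites. Our planar construction uses their idea of sending points to the tips of a tree, and we do not claim that idea as new.

**Fibers and coincidences.** The three-point argument in Appendix C.2 is a version of one by Landweber et al. (2016). Alpert & Guth (2015) construct maps with many small fibers. Lower bounds on the dimension of coincidence sets on spheres go back to Yang (1954) and Bourgin (1955). Proposition 4.2 follows their method, with the classical cohomology of symmetric squares (Steenrod & Epstein, 1962) in place of the sphere.

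## B. Background results

### B.1. Shifted grids

**Lemma B.1 (Kolmogorov, Ostrand).** *For all $m\ge1$ and $\eta>0$ there are finite families $\mathcal Q_1,\dots,\mathcal Q_m$, each consisting of disjoint closed boxes in $X$ of diameter less than $\eta$, such that every point lies in at most $d$ of the gaps $G_i=X\setminus\bigcup\mathcal Q_i$.*

*Proof.* For large $N$, let $G_i$ consist of the points having a coordinate at distance less than $1/(3mN)$ from $(\mathbb Z+i/m)/N$. Each coordinate accounts for at most one index $i$. ∎

### B.2. Dimension

All cohomology is Čech cohomology with coefficients in $\mathbb Z/2$, and $H_c$ denotes compact supports. For a locally compact separable metric space $Y$, let $\dim Y$ be the largest $n$ such that $H_c^n(V)\ne0$ for some open $V\subset Y$. We use the following standard facts (Bredon, 1997; Dranishnikov, 2005).

- **(D1)** Dimension does not increase on passing to open or closed subsets, and a $d$-cube has dimension $d$.
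- **(D2)** A space covered by countably many closed sets of dimension at most $n$ has dimension at most $n$.
- **(D3)** $\dim(Y\times Y')\le\dim Y+\dim Y'$.
- **(D4)** A compact nowhere dense subset of $\mathbb R^k$ has dimension at most $k-1$. It has dimension $k-1$ if and only if it disconnects some open ball.

For open $O\subset\mathbb R^k$, the group $H^k_c(O)$ has one generator per component, and any open ball in that component supplies it.

### B.3. Symmetric squares

For a space with an action of $G=\mathbb Z/2$, write $H_{G,c}$ for Borel equivariant cohomology with compact supports. It is a module over $(\mathbb Z/2)[w]$, where $w$ has degree one. We use these standard properties (see Bredon, 1972; 1997).

- **(E1)** $H_{G,c}^*(Y)$ equals $H_c^*(Y)[w]$ for a trivial action and $H_c^*(Y/G)$ for a free action.
- **(E2)** A class that vanishes when the action is forgotten is a multiple of $w$.
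- **(E3)** Let $s:Y\to\mathbb R^h$ be continuous and odd, with zero set $E$. Multiplication by the pulled-back Thom class gives a map $s_!:H^k_{G,c}(E)\to H^{k+h}_{G,c}(Y)$ with $s_!(a)|_E=w^ha$. The analogous nonequivariant map exists for any continuous $s$. These maps commute with forgetting the action and with proper pullback.

Let $G$ act on $V\times V$ by exchanging the factors, and identify the diagonal $\Delta$ with $V$. The next lemma is classical in substance, and we include a proof.

**Lemma B.2.** *Let $V$ be an open subset of a compact metric space and let $0\ne\alpha\in H^n_c(V)$, where $n\ge1$. Then $w^{n-1}\alpha\in H^{2n-1}_{G,c}(\Delta)$ does not extend to $H^{2n-1}_{G,c}(V\times V)$.*

*Proof.* Suppose it extends. Extension by zero gives the same situation on the one-point compactification of $V$, where $\alpha$ remains nonzero. This compactification is an inverse limit of finite complexes. By continuity of Čech cohomology, the same situation occurs on one of them.

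Every mod 2 homology class of a finite complex is the image of the fundamental class of a closed smooth manifold (Thom, 1954). Pulling back, we obtain a closed $n$-manifold $S$, a class $\alpha$ with $\langle\alpha,[S]\rangle=1$, and an equivariant class $\xi$ on $S\times S$ with $\xi|_\Delta=w^{n-1}\alpha$.

Remove an invariant open tubular neighborhood of $\Delta$ and divide by $G$. The result is a compact $2n$-manifold whose boundary is the projectivized tangent bundle of $S$. On this boundary, $\xi$ restricts to $w^{n-1}$ times the pullback of $\alpha$. The fibers are $\mathbb{RP}^{n-1}$, so this class evaluates to one. But a class that extends over a compact manifold evaluates to zero on its boundary. ∎

## C. Proofs

For a critic $f$ and an integer $j\ge1$, define the compact set
$$C_j(f)=\{x\in X:\ f(y)=f(x)\text{ for some }y\in X\text{ with }|x-y|\ge1/j\}.$$
These sets increase with $j$, and their union is $X\setminus U(f)$. Compactness also gives:

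$(*)$ If $x\in U(f)$ and $N$ is a neighborhood of $x$, then $f^{-1}(B)\subset N$ for every sufficiently small ball $B$ around $f(x)$.

### C.1. Proof of Proposition 2.1

Suppose the sets $U(f_i)$ cover $X$ and $(p,q)$ is accepted.

For $\beta=\infty$, note that $\operatorname{supp}(f_\sharp p)=f(\operatorname{supp}p)$. If $x\in\operatorname{supp}p$ is isolated by $f_i$, then $f_i(x)\in f_i(\operatorname{supp}q)$, so $x\in\operatorname{supp}q$. The reverse inclusion is symmetric.

For finite $\beta$, every compact $K\subset U(f_i)$ satisfies $K=f_i^{-1}(f_i(K))$, so $p(K)\le(1+\beta)q(K)$. Any Borel set splits into Borel pieces, each inside one $U(f_i)$. Inner regularity gives $p\le(1+\beta)q$, and the other inequality is symmetric.

Now suppose no critic isolates some point $x$. It suffices to treat finite $\beta$, since a pair accepted at a finite tolerance is also accepted at $\infty$. Choose $y_i\ne x$ with $f_i(y_i)=f_i(x)$, and put
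$$q=\frac1m\sum_{i=1}^m\delta_{y_i},\qquad p=\frac{m}{m+\beta}\,q+\frac{\beta}{m+\beta}\,\delta_x.\tag{1}$$
Since $\delta_{f_i(x)}\le m\,f_{i\sharp}q$, we have
$$\frac{m}{m+\beta}\,f_{i\sharp}q\ \le\ f_{i\sharp}p\ \le\ \frac{m(1+\beta)}{m+\beta}\,f_{i\sharp}q.$$
The pair is accepted, although $x\in\operatorname{supp}p\setminus\operatorname{supp}q$. ∎

### C.2. Proof of Theorem 3.1

**Lower bound.** Let $r=\frac12(3m)^{-1/d}$, and let $B_x$ be the open $\ell_\infty$ ball of radius $r$ around $x$. The set $X\setminus B_x$ is a union of coordinate slabs, with at least one in each direction. Slabs in different directions meet, so this set is connected.

Call $x$ *tight* for $f_i$ if its fiber lies in $B_x$. Suppose three tight points have pairwise $\ell_\infty$ distances at least $r$, and name them so that $f_i(x)\le f_i(y)\le f_i(z)$. Since $x,z\in X\setminus B_y$, the function $f_i$ takes the value $f_i(y)$ on $X\setminus B_y$. This contradicts the tightness of $y$.

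The tight points of each critic are therefore covered by two such balls. The total volume over all critics is at most $2m(2r)^d=2/3$, so some $x$ is tight for none. In (1) we can then take $|y_i-x|\ge r$, which gives $\mathcal D_\triangle(p,q)\ge r\beta/(m+\beta)$. The stated bound follows from $4\sqrt3<7$. For $\beta=\infty$, use the pair constructed at tolerance $m$.

**Upper bound.** Fix $k$, and take the families of Lemma B.1 with $\eta=1/k$. Consider the tuples of critics such that, for each $i$, the images $f_i(Q)$ with $Q\in\mathcal Q_i$ are disjoint. Let $\mathcal O_\ell$ be the union of these sets of tuples over $k\ge\ell$.

The set $\mathcal O_\ell$ is open in the uniform norm. It is dense because, for large $k$, a small perturbation makes $f_i$ take distinct constant values on the boxes of $\mathcal Q_i$. By Baire's theorem, $\bigcap_\ell\mathcal O_\ell$ is dense.

Take any tuple in this intersection. Let $\mu=\mu_+-\mu_-$ be the Jordan decomposition of a finite signed measure with $f_{i\sharp}\mu\le0$ for all $i$. Choose disjoint compact sets $K_\pm$ with $\mu_\pm(X\setminus K_\pm)<\varepsilon$. Choose families with disjoint images, so fine that no box meets both $K_+$ and $K_-$.

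Let $T_i$ be the union of $f_i(Q)$ over the boxes $Q\in\mathcal Q_i$ that meet $K_+$. Then $f_i^{-1}(T_i)$ contains $K_+\setminus G_i$ and avoids $K_-\setminus G_i$. Hence
$$0\ge f_{i\sharp}\mu(T_i)\ge\mu_+(X\setminus G_i)-\mu_-(G_i)-2\varepsilon.$$
Summing over $i$ and letting $\varepsilon\to0$ yields $(m-d)\mu_+(X)\le d\,\mu_-(X)$.

If $(p,q)$ is accepted at a finite tolerance $\beta$, take $\mu=p-(1+\beta)q$. Then $\mu_-(X)=\mu_+(X)+\beta$, so
$$p(X\setminus\operatorname{supp}q)\le\mu_+(X)\le\frac{\beta d}{m-2d}.\tag{2}$$

It remains to bound distances. Put $R=\sqrt d\,m^{-1/d}$. A grid supplies points $z_1,\dots,z_m$ such that every point of $X$ is within $R$ of one of them. By density, choose our tuple so that $f_i$ is uniformly within $R$ of $x\mapsto|x-z_i|$.

Let $(p,q)$ be accepted at any tolerance, and let $x\in\operatorname{supp}p$ with $|x-z_i|\le R$. Some $y\in\operatorname{supp}q$ has $f_i(y)=f_i(x)\le2R$. Thus $|y-z_i|\le3R$ and $|x-y|\le4R$. Combine this with (2) when $\beta$ is finite, and add the symmetric term. ∎

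At $\beta=0$, inequality (2) gives $\mu_+=0$ and hence $p=q$. Taking $m=2d+1$ and grouping the critics into blocks of size $h$ proves the distribution column of the table in Section 1.

### C.3. Proof of Proposition 4.2

Write $U=U(f)$ and $t=\lfloor h/2\rfloor$. Suppose every compact subset of $W\setminus U$ has dimension at most $n-t-1$. By (D2), so does every locally compact subset of $W\setminus U$.

**Step 1: localization.** Choose an open $V_0\subset W$ with $H_c^n(V_0)\ne0$. Put
$$O=\mathbb R^h\setminus f(W\setminus V_0),\qquad V=W\cap f^{-1}(O).$$
Then $V$ is open in $V_0$, and $f:V\to O$ is proper. The set $V_0\setminus V$ lies in $W\setminus U$, so its dimension is less than $n$. Thus $H^n_c(V)\to H^n_c(V_0)$ is onto, and we may fix $0\ne\alpha\in H^n_c(V)$.

**Step 2: the coincidence set.** On $V\times V$, let $s(x,y)=f(x)-f(y)$. Let $E$ be its zero set and $D=E\setminus\Delta$. The part of $D$ where $|x-y|\ge1/j$ is closed in $D$ and lies in $(W\cap C_j(f))^2$. By (D1)–(D3) and $h\le2t+1$,
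$$\dim D\le2(n-t-1)\le2n-h-1.$$
The action on $D$ is free, and $D/G$ is locally homeomorphic to $D$. Therefore
$$H^k_c(D)=H^k_{G,c}(D)=0\qquad\text{for }k\ge2n-h.\tag{3}$$

**Step 3: the case $n>h$.** The class $w^{n-h-1}\alpha$ on $\Delta$ has degree $2n-h-1$. By (3) and the exact sequence of $(E,\Delta)$, it extends to an equivariant class $a$ on $E$. By (E3), $s_!(a)$ extends $w^{n-1}\alpha$ to $V\times V$. This contradicts Lemma B.2.

**Step 4: the case $n=h$.** We first show that
$$f^*:H^h_c(O)\to H^h_c(V)\quad\text{is zero.}\tag{4}$$
Let $O_1$ be a component of $O$. If $V\cap f^{-1}(O_1)$ avoids $U$, its dimension is less than $h$, and the generator of $O_1$ pulls back to zero.

Otherwise choose $x\in U\cap V\cap f^{-1}(O_1)$. Take an open Euclidean ball $N\subset X$ around $x$ with $N\cap W\subset V$. By $(*)$, some open ball $B\subset O_1$ has $f^{-1}(B)\subset N$. The generator of $O_1$ comes from $B$, so its pullback to $V$ factors through $H^h_c(N)$. This group vanishes because $N$ is a $d$-ball and $d>h$. This proves (4).

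By (3), $\alpha$ extends to some $a\in H^h_{G,c}(E)$, and the restriction $H^h_c(E)\to H^h_c(\Delta)$ is injective. The first projection $\pi:E\to V$ is proper because $f:V\to O$ is proper. Both $a$ and $\pi^*\alpha$ restrict to $\alpha$, so they agree once the action is forgotten.

Define $s'(x,z)=f(x)-z$ on $V\times O$. Its zero set is the graph of $f$, which we identify with $V$. Naturality under the proper map $\mathrm{id}\times f$ gives
$$s_!(\pi^*\alpha)=(\mathrm{id}\times f)^*\,s'_!(\alpha).$$
Since $\dim V\le h$, the Künneth formula shows that
$$s'_!(\alpha)\in H^{2h}_c(V\times O)=H^h_c(V)\otimes H^h_c(O).$$
Hence $s_!(\pi^*\alpha)=0$ by (4).

By (E2), $s_!(a)=w\xi$ for some equivariant class $\xi$. Restricting to $\Delta$ gives $w^h\alpha=w\,\xi|_\Delta$. Multiplication by $w$ is injective there by (E1), so $\xi|_\Delta=w^{h-1}\alpha$. This again contradicts Lemma B.2. ∎

### C.4. Proof of Proposition 4.3

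**Statement 1.** The critic maps $C$ homeomorphically onto $f(C)$, and $f^{-1}(f(C))=C$. If $f(C)$ had interior, $f$ would be injective on a nonempty open subset of $X$. This is impossible by invariance of domain, since $d>h$. So $f(C)$ is nowhere dense, and (D4) applies.

**Statement 2.** By (D4), there is an open ball $B\subset\mathbb R^h$ with $B\setminus f(C)=B_1\sqcup B_2$, where both parts are open and nonempty. Their closures cover the connected set $B$, so they share a point $f(c)\in B$ with $c\in C$.

Choose an open Euclidean ball $N\subset X$ around $c$ with $f(N)\subset B$. Since $\dim C\le d-2$, the set $N\setminus C$ is connected by (D4). Its image avoids $f(C)$, so we may assume $f(N\setminus C)\subset B_1$.

By $(*)$, choose an open ball $B'\subset B$ around $f(c)$ such that $N'=f^{-1}(B')\subset N$. Then $c\in N'\cap U(f)$, and the nonempty open set $B'\cap B_2$ avoids $f(X)$.

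Suppose there is a point $y\in(N'\cap U(f))\setminus C$. Choose an open ball $N_y$ around $y$ with closure in $N\setminus C$. Using $(*)$, choose open balls
$$O_1\subset B'\cap B_1\ \text{ with }\ f^{-1}(O_1)\subset N_y,\qquad O_2\subset B'\cap B_2.$$
Put $F=B'\setminus(O_1\cup O_2)$. The sum $e$ of the two generators of $H^h_c(O_1\cup O_2)$ vanishes in $H^h_c(B')$. It is therefore the coboundary of some $\gamma\in H^{h-1}_c(F)$.

Restrict $\gamma$ to $f(C)\cap B'$ and extend by zero to get $\gamma'\in H^{h-1}_c(f(C)\cap B)$. By naturality, the coboundary of $\gamma'$ is the image of $e$ in $H^h_c(B\setminus f(C))$. This image is nonzero because $O_1$ and $O_2$ lie in different components. Thus $\gamma'\ne0$.

On the other hand, identify $C$ with $f(C)$. Then $\gamma'$ is the image of $\gamma$ under
$$H_c^{h-1}(F)\to H_c^{h-1}(N'\setminus N_y)\to H_c^{h-1}(N\setminus N_y)\to H_c^{h-1}(C\cap N)\to H_c^{h-1}(C\cap f^{-1}(B)).$$
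The arrows are proper pullback, extension by zero, restriction, and extension by zero. The middle group vanishes, since $N\setminus N_y$ is homeomorphic to $S^{d-1}\times[0,1)$. Hence $\gamma'=0$, a contradiction. ∎

### C.5. Proof of Theorem 4.1

**Lower bound.** By Proposition 2.1, we must show that the sets $U_i=U(f_i)$, $1\le i\le m$, cannot cover $X$ when $(m-1)t\le d-h+1$. Suppose they do. Statement 1 of Proposition 4.3 excludes $m=1$.

For $m\ge2$, start from $[1/4,3/4]^d$ and apply Proposition 4.2 to $f_1,\dots,f_{m-2}$ in turn. Every application is allowed because
$$d-(m-2)t\ge h-1+t\ge h.$$
We obtain a compact set $W\subset U_{m-1}\cup U_m$ of dimension $n\ge h-1+t$.

Remove from $W$ all its relatively open subsets of dimension less than $n$. By (D2), their union has dimension less than $n$, the remainder is nonempty, and every nonempty relatively open subset of the remainder has dimension $n$. Call this compact remainder $W$ again.

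Proposition 4.2 gives a compact set $C\subset W\setminus U_{m-1}\subset U_m$ with $\dim C\ge n-t\ge h-1$. By Proposition 4.3, $\dim C=h-1$, and some open $N'$ satisfies $\varnothing\ne N'\cap U_m\subset C$.

The set $N'\cap W$ is nonempty, so it has dimension $n$ and is not contained in $C$. Thus $(N'\cap W)\setminus C$ is a nonempty relatively open subset of $W$. It avoids $U_m$, so it lies in $U_{m-1}$. By (D2), it contains a compact set of dimension $n\ge h$. This contradicts statement 1 of Proposition 4.3.

**Upper bound for planar outputs.** We construct $d+1$ maps $X\to\mathbb R^2$ that together isolate every point. Let $\mathcal F_0$ consist of the continuous maps $X\to\mathbb R^2$ whose image lies in a finite union of lines, and let $\mathcal F$ be its uniform closure. Define
$$\mathcal V_j=\Big\{(f_1,\dots,f_{d+1})\in\mathcal F^{d+1}:\ \bigcap_iC_j(f_i)=\varnothing\Big\}.$$
Compactness of $X$ shows that the complement of $\mathcal V_j$ is closed.

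To prove density, start with a tuple in $\mathcal F_0^{d+1}$. Take the $d+1$ families of Lemma B.1 for a small $\eta<1/j$. Together they cover $X$.

Fix $i$. For each $Q\in\mathcal Q_i$, choose a point $z_Q\in Q$ and open sets $Q\subset Q'\subset\overline{Q'}\subset Q''$, where the sets $Q''$ are disjoint and have diameter less than $\eta$. Choose continuous functions $\psi_Q,\varphi_Q:X\to[0,1]$ such that

- $\psi_Q=1$ on $Q'$ and $\psi_Q=0$ outside $Q''$;
- $\varphi_Q=1$ on $Q$ and $\varphi_Q=0$ outside $Q'$.

For small nonzero vectors $v_Q\in\mathbb R^2$, set
$$g_i(x)=f_i\Big(x+\sum_Q\psi_Q(x)(z_Q-x)\Big)+\sum_Q\varphi_Q(x)\,v_Q.$$
This map is uniformly close to $f_i$ when $\eta$ and the $v_Q$ are small. It sends $Q'$ into the line $L_Q=f_i(z_Q)+\mathbb Rv_Q$, and it sends all points outside the sets $Q'$ into $f_i(X)$. Hence $g_i\in\mathcal F_0$.

For almost every choice of the vectors, each tip $f_i(z_Q)+v_Q$ avoids $f_i(X)$ and all lines $L_P$ with $P\ne Q$. The fiber through any point of $Q$ then lies in $Q'$, so $Q\cap C_j(g_i)=\varnothing$. Since the boxes cover $X$, the perturbed tuple belongs to $\mathcal V_j$.

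Baire's theorem gives a tuple in $\bigcap_j\mathcal V_j$. A point isolated by none of its maps would belong to $\bigcap_iC_j(f_i)$ for large $j$. So every point is isolated.

**Upper bound for general outputs.** Concatenating critics preserves every point that any of them isolates. For $h=2t$, group the planar critics into blocks of size at most $t$ to get $M(d,2t)\le\lceil(d+1)/t\rceil$.

For $h=2t+1$, apply the planar construction to the first $d-1$ coordinates. Group the resulting $d$ maps in the same way, and append the coordinate $x_d$ to every block. This gives $M(d,2t+1)\le\lceil d/t\rceil$.

Both bounds equal $\lceil(d-h+1)/t\rceil+2$. ∎
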